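# THE WORST-CASE EFFICIENCY OF INEXACT AND PARTIAL ROAD PRICING WITH ELASTIC DEMAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much of the first-best welfare survives when marginal-cost tolls are wrong on some links and missing on others. The setting is a general network with separable convex link costs, a single value of time and elastic demand. Suppose that each link is charged a multiple $\kappa$ of its congestion externality, drawn independently from a finitely supported law. The worst-case expected share of first-best welfare, over all networks, costs and demands, is obtained in closed form. It is the arithmetic mean of $4\kappa/(1+\kappa)^2$ when links are only undercharged, the harmonic mean when they are only overcharged, and an explicit combination of the two otherwise. When the toll points can be chosen, marginal-cost tolls on some $k$ of the $m$ congestible links always secure the share $k/m$. No larger share can be guaranteed, and it is NP-hard to exceed it even when $k$ tolls suffice for the first best.

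**Keywords:** congestion pricing, second best, elastic demand, price of anarchy, toll location

## 1. INTRODUCTION

The economic remedy for road congestion is to charge every driver for the delay that he or she causes to others (Pigou, 1920; Beckmann et al., 1956). No city applies this remedy exactly. Only some roads carry a toll, and the tolls rest on estimated cost functions, so that some are too high and others too low. Trial-and-error implementation (Yang et al., 2004) removes the need to know demand, but it inherits these errors. The theory of the second best offers little reassurance: if one link is priced wrongly, pricing another correctly may reduce welfare (Lipsey and Lancaster, 1956).

Two lines of research address this difficulty. The first computes good tolls and toll points for a given network (Verhoef, 2002; Harks et al., 2015), a task that is NP-hard in general (Hoefer et al., 2008). The second bounds the loss over all networks, in the manner of the price of anarchy (Roughgarden, 2003; Correa et al., 2008). For fixed demand, such bounds are known for capped tolls (Bonifaci et al., 2011), for misperceived tolls (Brown and Marden, 2017; Meir and Parkes, 2018) and for adversarial cost perturbations (Kleer and Schäfer, 2019). Sharon et al. (2019) study an error factor common to all links. Paul et al. (2026) bound the loss by the distance from the optimal tolls, with constants that depend on the network.

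With elastic demand, an untolled network can lose all of its welfare (see Chau and Sim, 2003). The closest work to ours is Yang et al. (2010), who bound the loss of a scheme that charges each link $a$ a multiple $\kappa_a$ of its externality. Their bound is governed by the worst-priced links, and it grows with the ratio of user benefit to welfare, which can be arbitrarily large. If one link in a thousand is untolled, it promises no positive share of the first-best welfare uniformly over demands. This leaves open the question: *does a network that is priced well on average perform well, whatever the demand, and if so, in which average?*

We answer this question exactly for independent errors, with separable convex costs and a single value of time. Let the $\kappa_a$ be independent copies of a random variable $\kappa\ge0$ that takes finitely many values and is not always zero. Put $e(\kappa)=4\kappa/(1+\kappa)^2$. We prove that the worst-case ratio of expected welfare to first-best welfare is

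$$\eta^*=\left(\mathbb E\left[\frac{1}{e(\max\{\kappa,\hat\kappa\})}\right]\right)^{-1},\qquad\text{where }\hat\kappa\ge1\text{ solves }\ \mathbb E\,e(\max\{\kappa,\hat\kappa\})=\mathbb E\,e(\kappa).$$

The guarantee involves neither the size of the network, nor the steepness of the costs, nor the elasticity of demand. For example, pricing each link correctly with probability $\theta$, and leaving it untolled otherwise, secures the share $\theta$ in expectation. The worst costs are linear. In contrast to the classical price of anarchy, a single congestible link need not be the worst network. Independent errors can also be strictly more harmful than one error shared by all links.

Several ingredients are borrowed. The starting inequality is weak duality, and it underlies the bounds of Correa et al. (2008) and Yang et al. (2010). Splitting welfare into surplus and revenue is familiar from posted-price mechanisms (Feldman et al., 2015). The threshold $\hat\kappa$ is an instance of ironing (Myerson, 1981), and the two means recall the bounds of Wiener (1912) for composite conductors. The steps that we believe to be new are the exact reduction to one link, the network that attains it, the solution of the one-link problem for all convex costs, and the exchange argument for locating tolls.

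The paper proceeds as follows. Section 2 reduces the worst case to a one-link problem, for arbitrary independent toll functions. Section 3 solves that problem for inexact marginal-cost pricing. Section 4 treats schemes with a limited number of toll points, and Section 5 concludes.

## 2. EFFICIENCY LOSS OF PRICING WITH INDEPENDENT ERRORS

### 2.1 Traffic Equilibria and Efficiency Measure

Consider a directed network with link set $A$ and a set $W$ of origin-destination (OD) pairs. Let $\Omega$ be the polytope of pairs $(v,d)$ of link flows and OD demands that arise from nonnegative flows on simple paths with $d_w\le\bar d_w<\infty$. The bound $\bar d_w$ may be taken as the demand at zero cost. The user benefit $U(d)$ is any continuous concave function with $U(0)=0$. The usual case is $U(d)=\sum_w\int_0^{d_w}B_w(x)\,dx$, with nonincreasing inverse demand functions $B_w$.

A link is either *constant*, with a fixed travel time $t_a\ge0$, or *congestible*. In the latter case $t_a(v_a)$ is nonnegative, strictly increasing, convex and continuously differentiable on $[0,\infty)$. Let $M$ be the set of congestible links and $m=|M|$. Social welfare is

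$$S(v,d)=U(d)-\sum_{a\in A}v_at_a(v_a),$$

and its maximum over $\Omega$ is the first-best welfare $S^{so}$.

Each congestible link has a toll function $u_a(v_a)$, in time units, which is continuous, nonnegative and nondecreasing. Flat tolls are a special case. Constant links are untolled, except in Section 4.3. We call $\pi_a=t_a(v_a)+u_a(v_a)$ the *price* of link $a$. The consumer surplus at prices $\pi$ is

$$CS(\pi)=\max_{(v,d)\in\Omega}\left\{U(d)-\pi^{\mathrm T}v\right\}.\tag{1}$$

This function is convex, and it is nonnegative because $(0,0)\in\Omega$.

A pair $(v,d)$ is a user equilibrium if it attains the maximum in (1) at its own prices. Equivalently, it maximizes $U(d)-\sum_a\int_0^{v_a}(t_a+u_a)$ over $\Omega$. Equilibria therefore exist, and the prices and the flows on congestible links are unique. So is the equilibrium welfare,

$$S=CS(\pi)+R,\qquad R=\sum_{a\in M}v_au_a(v_a),\tag{2}$$

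where $R$ is the toll revenue. The *efficiency* of a scheme is $S/S^{so}$, the reciprocal of the ratio $\rho^{ue}_{ed}$ of Yang et al. (2010).

### 2.2 Bound for Efficiency Loss

The largest revenue that a congestible link can raise from users who pay the price $\pi$ is

$$P_a(\pi)=\max_{y\ge0}\,y\,(\pi-t_a(y)).$$

The function $P_a$ is finite, nonnegative, nondecreasing and convex. Below, every price vector has $\pi_a=t_a$ on the constant links.

**Lemma 1** *For every price vector $\pi$, we have $S^{so}\le CS(\pi)+\sum_{a\in M}P_a(\pi_a)$.*

**Proof:** Write $S(v,d)=[U(d)-\pi^{\mathrm T}v]+\sum_{a\in M}v_a(\pi_a-t_a(v_a))$ and maximize each term separately. ■

Changing the toll on one link can move the other flows in either direction. The link itself, however, faces a downward-sloping demand.

**Lemma 2** *If two schemes differ only in the toll function of link $a$, their equilibria satisfy $(v_a-v_a')(\pi_a-\pi_a')\le0$.*

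**Proof:** By (1), $U(d)-\pi^{\mathrm T}v\ge U(d')-\pi^{\mathrm T}v'$, and likewise with the two schemes exchanged. Adding gives $\sum_b(v_b-v_b')(\pi_b-\pi_b')\le0$. Each term with $b\ne a$ is nonnegative, because the price of $b$ is the same nondecreasing function of its flow in both schemes. ■

We now let the tolls be random. A *link type* $\tau$ consists of a congestible cost function $t$, toll functions $u_1,\dots,u_J$ and positive probabilities $f_1,\dots,f_J$. A link of this type is in state $j$, and charges $u_j$, with probability $f_j$. Users reach equilibrium after the states have been drawn.

A *response* of $\tau$ is a list of flows $y_j\ge0$, with prices $\pi_j=t(y_j)+u_j(y_j)$, such that

$$(y_i-y_j)(\pi_i-\pi_j)\le0\quad\text{for all }i,j.\tag{3}$$

Let $P$ be the revenue function of $t$, and define

$$\eta(\tau)=\inf\ \frac{\sum_jf_j\,y_ju_j(y_j)}{P\left(\sum_jf_j\pi_j\right)},\tag{4}$$

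where the infimum is over responses with a positive denominator. A response with the same sufficiently high price in all states shows that $0\le\eta(\tau)\le1$.

**Theorem 1** *Suppose that the states of the congestible links are independent, and that each link has a type with $\eta(\tau)\ge\eta$, where $0<\eta\le1$. Then, for every network and every demand,*

$$S^{so}-\mathbb E[S]\le\left(\frac1\eta-1\right)\mathbb E[R]\qquad\text{and}\qquad\mathbb E[S]\ge\eta\,S^{so}.\tag{5}$$

**Proof:** Let $\mathbb E_a$ denote expectation over the state of link $a$, with the other states held fixed. By Lemma 2, the equilibrium flows and prices of $a$ in its different states form a response. By independence, these states keep their probabilities $f_j$. Hence

$$\mathbb E_a[v_au_a]\ge\eta\,P_a(\mathbb E_a\pi_a).$$

Taking expectations and using the convexity of $P_a$, we obtain $\mathbb E[v_au_a]\ge\eta P_a(\mathbb E\pi_a)$. Now apply Lemma 1 to the mean price vector $\mathbb E\pi$ and use the convexity of $CS$:

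$$S^{so}\le CS(\mathbb E\pi)+\sum_{a\in M}P_a(\mathbb E\pi_a)\le\mathbb E[CS(\pi)]+\frac1\eta\,\mathbb E[R].$$

Both inequalities in (5) follow from (2), the second because $CS\ge0$. ■

**Remark 1** The first inequality in (5) bounds the unobservable loss by the expected toll revenue. It does not use $CS\ge0$. It therefore holds for fixed demand too, with the loss read as excess total travel time.

### 2.3 Tightness of the Bound

It may seem that the proof gives too much away, since it discards consumer surplus and compares with the mean price. We show that a network can exploit both steps at once.

**Theorem 2** *For every type $\tau$, the infimum of $\mathbb E[S]/S^{so}$ equals $\eta(\tau)$. The infimum is over all demands and networks with $S^{so}>0$ whose congestible links have type $\tau$ and independent states.*

**Proof:** Theorem 1 gives one inequality, which is trivial if $\eta(\tau)=0$. For the other, fix a response with $P(\bar\pi)>0$, where $\bar\pi=\sum_jf_j\pi_j$. Write $\bar R=\sum_jf_jy_ju_j(y_j)$, and let $z>0$ attain the maximum that defines $P(\bar\pi)$. By (3), the states can be numbered so that

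$$\pi_1\le\dots\le\pi_J,\qquad y_1\ge\dots\ge y_J.$$

Put $n_j=y_j-y_{j+1}$, with $y_{J+1}=0$. Fix $0<\varepsilon<P(\bar\pi)/z$ and a large integer $L$.

*The network.* Take the grid $\{1,\dots,L\}^{J+1}$, with coordinate directions $0,1,\dots,J$. At each grid point $x$, place a link $x^-\to x^+$ of type $\tau$.

For each axis-parallel line $\ell$, with points $x_1,\dots,x_L$ in increasing order, create nodes $\ell_0,\dots,\ell_L$. Add links $\ell_{i-1}\to x_i^-$ and $x_i^+\to\ell_i$ of cost zero. If $\ell$ has direction $j\ge1$, also add bypasses $\ell_{i-1}\to\ell_i$ of constant cost $\pi_j$. Lines of direction 0 have no bypasses. Each line gives one OD pair, $(\ell_0,\ell_L)$.

A route of this pair cannot leave its line. To see this, position $x^\pm$ at $x$, position $\ell_i$ half a step beyond $x_i$, and position $\ell_0$ half a step before $x_1$. No link decreases any coordinate, and $\ell_0$ and $\ell_L$ differ in only one coordinate. So at each point of its line, a traveller can only take the congestible link or that line's own bypass.

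*The demand.* A line of direction $j\ge1$ has $n_j$ potential travellers, each of whom values the trip at

$$V_j=L\Big(\sum_if_i\min\{\pi_i,\pi_j\}+\varepsilon\Big).$$

A line of direction 0 has $z$ potential travellers, each with value $V_0=L(\bar\pi-\varepsilon)$.

*The equilibrium.* Let $s(x)$ be the state of the link at $x$. Consider the following flow. Nobody travels in direction 0. In each direction $j\ge1$ everybody travels, taking the link at $x$ if $s(x)\le j$ and the bypass otherwise.

A link in state $i$ then carries $\sum_{j\ge i}n_j=y_i$ and has price $\pi_i$. Hence every traveller takes the cheaper option at every point. The cheapest route costs $\sum_{x\in\ell}\min\{\pi_{s(x)},\pi_j\}$ on a line of direction $j\ge1$, and $\sum_{x\in\ell}\pi_{s(x)}$ on a line of direction 0.

Call the states *typical* if every one of these sums is within $L\varepsilon$ of its mean. There are $(J+1)L^J$ lines, and each sum has $L$ independent terms in $[0,\pi_J]$. By the inequality of Hoeffding (1963), the states are atypical with probability at most

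$$\delta_L=2(J+1)L^J\exp(-2L\varepsilon^2/\pi_J^2),$$

which tends to zero as $L\to\infty$.

For typical states, a trip in direction 0 costs at least $V_0$, and a trip in any other direction yields a surplus between $0$ and $2L\varepsilon$. The proposed flow is then an equilibrium, with consumer surplus at most $2\varepsilon y_1L^{J+1}$ and revenue $\sum_xy_{s(x)}u_{s(x)}(y_{s(x)})$. For atypical states we use $S\le S^{so}$. Therefore

$$\mathbb E[S]\le L^{J+1}(\bar R+2\varepsilon y_1)+\delta_LS^{so}.$$

*The optimum.* Serving only direction 0 puts the flow $z$ on every congestible link. This gives

$$S^{so}\ge L^{J+1}z\,(\bar\pi-\varepsilon-t(z))=L^{J+1}\big(P(\bar\pi)-\varepsilon z\big).$$

Let $L\to\infty$ and then $\varepsilon\to0$. The infimum of $\mathbb E[S]/S^{so}$ is at most $\bar R/P(\bar\pi)$. Since the response was arbitrary, the theorem follows. ■

Together, Theorems 1 and 2 show that the worst-case efficiency of any class of link types is the infimum of $\eta(\tau)$ over that class.

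## 3. EFFICIENCY LOSS OF INEXACT MARGINAL-COST PRICING

### 3.1 Bound with Convex Link Cost Functions

Following Yang et al. (2010), we express each toll as a multiple of the link's congestion externality:

$$u_a(v_a)=\kappa_a\,v_at_a'(v_a).\tag{6}$$

An untolled link has $\kappa_a=0$, and an exactly priced link has $\kappa_a=1$. Let the $\kappa_a$ be independent copies of a random variable $\kappa\ge0$ that takes finitely many values and is not always zero.

A response is now a pair of functions $y(\kappa)$ and $\pi(\kappa)$. Condition (3) is equivalent to

$$y\text{ is nonincreasing and }\pi\text{ is nondecreasing in }\kappa.\tag{7}$$

Indeed, let $\kappa<\kappa'$. If $y(\kappa')>y(\kappa)$, then $\pi(\kappa')>\pi(\kappa)$, contrary to (3). If $y(\kappa')<y(\kappa)$, then (3) gives $\pi(\kappa')\ge\pi(\kappa)$. If the flows are equal, (6) gives the same conclusion. The converse is immediate.

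The following construction is used twice. Let $e$ be a continuous function that increases strictly from $e(0)=0$ to $e(1)=1$ and then decreases strictly towards zero. Define

$$\bar e(\kappa)=e(\max\{\kappa,\hat\kappa\}),\quad\text{where }\hat\kappa\text{ is the least number}\ge1\text{ with }\mathbb E\,\bar e(\kappa)=\mathbb E\,e(\kappa).\tag{8}$$

Such a number exists, because $s\mapsto\mathbb E\,e(\max\{\kappa,s\})$ is continuous, is at least $\mathbb E\,e(\kappa)>0$ at $s=1$, and tends to zero. The function $\bar e$ is positive and nonincreasing. The difference $e-\bar e$ has mean zero, and it vanishes outside $[0,\hat\kappa]$, on which $\bar e$ is constant. Consequently,

$$\mathbb E\big[(e-\bar e)\,\psi(\bar e)\big]=0\quad\text{for every function }\psi.\tag{9}$$

Say that a function of $\kappa$ *crosses upwards* if it is nonpositive below some point and nonnegative above it. The difference $e-\bar e$ crosses upwards. We need a standard form of Chebyshev's inequality.

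**Lemma 3** *If $\varphi$ has mean zero and crosses upwards, and $g$ is nondecreasing, then $\mathbb E[\varphi g]\ge0$.*

**Proof:** Extend $g$ monotonically to the crossing point if necessary, and let $g_0$ be its value there. Then $\varphi\,(g-g_0)\ge0$ everywhere. ■

We can now state the main result.

**Theorem 3** *Let $e(\kappa)=4\kappa/(1+\kappa)^2$, let $\bar e$ be given by (8), and put*

$$\eta^*=\frac1{\mathbb E[1/\bar e(\kappa)]}.$$

*If the multiples in (6) are independent copies of $\kappa$, then $\mathbb E[S]\ge\eta^*S^{so}$ for every network, all convex link costs as in Section 2.1, and every demand. No larger constant is valid, even if every congestible link has the cost $t(v)=v$.*

**Proof:** Take a congestible cost function $t$, a response $(y,\pi)$ and a number $z\ge0$. Put

$$\sigma(\kappa)=t'(y(\kappa)),\qquad g(\kappa)=z\,(\pi(\kappa)-t(z)).$$

By (7) and the convexity of $t$, the function $\sigma$ is nonincreasing and $g$ is nondecreasing. Since $\pi=t(y)+\kappa\sigma y$ and $t(z)\ge t(y)+\sigma(z-y)$, we have

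$$g+\sigma z^2\le(1+\kappa)\,\sigma yz.\tag{10}$$

The revenue in state $\kappa$ is $\kappa\sigma y^2$. For any $w\ge0$, completing the square and then using (10) gives

$$\kappa\sigma y^2=e\,\sigma\left(\frac{(1+\kappa)y}2\right)^2\ge e\,\sigma\left(w(1+\kappa)yz-w^2z^2\right)\ge ew\,g+ew(1-w)\,\sigma z^2.\tag{11}$$

Choose $w(\kappa)=\eta^*/\bar e(\kappa)$. This function is nondecreasing and has mean one. We bound the expectations of the last two terms in (11) separately.

First, $ew-\eta^*=\eta^*(e-\bar e)/\bar e$ crosses upwards and has mean zero by (9). Lemma 3 gives $\mathbb E[ewg]\ge\eta^*\mathbb E[g]$.

Second, $ew(w-1)$ crosses upwards, because $w$ is nondecreasing. By (9), its mean is $\mathbb E[\bar ew(w-1)]=\eta^*\mathbb E[w-1]=0$. Lemma 3, applied with the nondecreasing function $-\sigma$, gives $\mathbb E[ew(1-w)\sigma]\ge0$.

It follows that

$$\mathbb E[\kappa\sigma y^2]\ge\eta^*\,\mathbb E[g]=\eta^*z\,(\mathbb E\pi-t(z)).$$

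Maximizing over $z$ shows that $\eta(\tau)\ge\eta^*$ for every cost function $t$. Theorem 1 now gives the guarantee.

For tightness, let $t(v)=v$, so that $P(\pi)=\pi^2/4$. Take $\pi=1/\bar e$ and $y=\pi/(1+\kappa)$. For $\kappa\le\hat\kappa$, the price is constant and $y$ decreases. For $\kappa\ge\hat\kappa$, the price increases and $y=(1+\kappa)/(4\kappa)$ decreases. So (7) holds. By (9),

$$\mathbb E[\kappa y^2]=\frac14\,\mathbb E\left[\frac e{\bar e^2}\right]=\frac1{4\eta^*},\qquad P(\mathbb E\pi)=\frac1{4(\eta^*)^2}.$$

The ratio in (4) is $\eta^*$, and Theorem 2 completes the proof. ■

**Remark 2** If $\kappa\le1$ always, then $\bar e(\kappa)$ is constant. If $\kappa\ge1$ always, then $\hat\kappa=1$. Hence

$$\eta^*=\mathbb E\left[\frac{4\kappa}{(1+\kappa)^2}\right]\ \ \text{if }\kappa\le1,\qquad\qquad\eta^*=\frac4{2+\mathbb E[\kappa]+\mathbb E[1/\kappa]}\ \ \text{if }\kappa\ge1.$$

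In particular, $\eta^*=\theta$ if $\kappa$ equals one with probability $\theta$ and zero otherwise. If the links have different error laws, Theorem 1 gives the smallest of their values of $\eta^*$.

### 3.2 Bound with BPR Link Cost Functions

The worst case can also be found within the Bureau of Public Roads (BPR) class

$$t_a(v_a)=t_a^0+\alpha_av_a^p,\qquad t_a^0\ge0,\quad\alpha_a>0,\tag{12}$$

with a common exponent $p\ge1$. Define

$$e_p(\kappa)=\kappa\left(\frac{1+p}{1+\kappa p}\right)^{1+1/p}.$$

Its logarithmic derivative is $(1-\kappa)/(\kappa(1+\kappa p))$, and it tends to zero at infinity. So (8) applies and defines $\bar e_p$.

**Theorem 4** *If the congestible links have costs (12), and the multiples in (6) are independent copies of $\kappa$, the infimum of $\mathbb E[S]/S^{so}$ over all networks and demands is*

$$\eta_p=\left(\mathbb E\left[\bar e_p(\kappa)^{-p}\right]\right)^{-1/p}.$$

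**Proof:** Put $q=1+1/p$. For a response, let $x=\pi-t^0=(1+\kappa p)\alpha y^p$. Direct calculation gives $P(\pi)=p\,\alpha^{-1/p}(1+p)^{-q}x^q$ and shows that the revenue $\kappa p\alpha y^{p+1}$ equals $e_p(\kappa)P(\pi)$. The ratio in (4) is therefore $\mathbb E[e_px^q]/(\mathbb Ex)^q$.

Since $x$ is nondecreasing, Lemma 3 and then Hölder's inequality give

$$\mathbb E[e_px^q]\ge\mathbb E[\bar e_px^q]\ge\eta_p\,(\mathbb Ex)^q.$$

By (9), both inequalities are equalities for $x=\bar e_p^{-p}$. This choice satisfies (7): $x$ is nondecreasing, and $y$ is proportional to $(1+\kappa p)^{-1/p}$ for $\kappa\le\hat\kappa$ and to $p+1/\kappa$ for $\kappa\ge\hat\kappa$. Thus $\eta(\tau)=\eta_p$ for every cost function (12), and Theorems 1 and 2 apply. ■

### 3.3 Independent and Common Errors

Let $e(\kappa)=4\kappa/(1+\kappa)^2$ again. Applying Remark 2 to errors that are not random shows that any fixed scheme (6) satisfies

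$$S\ge\min_{a\in M}e(\kappa_a)\cdot S^{so}.\tag{13}$$

Suppose that one random multiple $\kappa$ is shared by all links, or that the network has only one congestible link. Averaging (13) then gives the guarantee $\mathbb E\,e(\kappa)$. It is attained by one link with $t(v)=v$ and a unit mass of travellers of value one.

The harmonic mean does not exceed the arithmetic mean, so $\eta^*\le\mathbb E\,\bar e=\mathbb E\,e$. The inequality is strict whenever the largest value of $\kappa$ satisfies $\kappa_{\max}>1$ and $e(\kappa_{\max})<\mathbb E\,e(\kappa)$, because $\bar e(\kappa)$ is then not constant. In that case independent errors are worse than a common error, and no network with a single congestible link comes near the worst case.

The network of Theorem 2 shows why. Travellers with alternatives avoid the overcharged links and keep them from earning revenue. Travellers without alternatives face the average price and stay at home, although the optimum would gain much by serving them.

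**Example 1** Table 1 compares the guarantees for four error laws. Its last two rows have the same distribution of $e(\kappa)$, and so they look alike on a single link. On a network, occasional gross overcharging is much more harmful than occasional gross undercharging.

**Table 1.** Guaranteed share of first-best welfare

| Values of $\kappa$ (probabilities) | Worst link, (13) | Common error | Independent, $\eta^*$ | Independent, BPR, $\eta_4$ |
|---|---|---|---|---|
| 0 (0.1), 1 (0.9) | 0 | 0.900 | 0.900 | 0.900 |
| 1/2, 1, 2 (1/3 each) | 0.889 | 0.926 | 0.925 | 0.969 |
| 1/20 (0.1), 1 (0.9) | 0.181 | 0.918 | 0.918 | 0.930 |
| 20 (0.1), 1 (0.9) | 0.181 | 0.918 | 0.689 | 0.890 |

## 4. APPLICATION TO SCHEMES WITH LIMITED TOLL POINTS

### 4.1 Bound with Chosen Toll Points

For $K\subseteq M$, let $S(K)$ and $\pi(K)$ be the equilibrium welfare and prices when $\kappa_a=1$ on $K$ and $\kappa_a=0$ elsewhere. On a link of $K$, the equilibrium flow attains the maximum that defines $P_a(\pi_a)$. Hence (2) and Lemma 1 give, with $\pi=\pi(K)$,

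$$S(K)=CS(\pi)+\sum_{a\in K}P_a(\pi_a),\qquad S^{so}-S(K)\le\sum_{a\in M\setminus K}P_a(\pi_a).\tag{14}$$

One would like to toll the links with the largest values of $P_a(\pi_a)$, but these values change when the tolls move. We deal with this by a potential function. Define

$$Q_a(\pi)=\max_{y\ge0}\Big\{\pi y-\int_0^yt_a\Big\},\qquad h_a=Q_a-P_a.$$

On $[t_a(0),\infty)$, the derivatives of $Q_a$ and $P_a$ are the inverse functions of $t_a(y)$ and $t_a(y)+yt_a'(y)$, respectively. So $P_a$ and $h_a$ are strictly increasing there, and $P_a$ rises from zero to infinity.

Let $\Phi(K)$ be the optimal value of the equilibrium program,

$$\Phi(K)=\max_{(v,d)\in\Omega}\Big\{U(d)-\sum_{a\in K}v_at_a(v_a)-\sum_{a\in A\setminus K}\int_0^{v_a}t_a\Big\}.$$

As in Lemma 1, every price vector $\pi$ satisfies

$$\Phi(K)\le CS(\pi)+\sum_{a\in K}P_a(\pi_a)+\sum_{a\in M\setminus K}Q_a(\pi_a).\tag{15}$$

Equality holds for $\pi=\pi(K)$, because the equilibrium then attains every maximum on the right.

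**Theorem 5** *Consider any network and demand, and let $1\le k\le m$.*

*(i) Some set $K$ of $k$ congestible links has $S(K)\ge\frac km\,S^{so}$.*

*(ii) Let $K$ be a uniformly random subset of $M$, of size $k-1$ with probability $k/(m+1)$ and of size $k$ otherwise. Then $\mathbb E\,S(K)\ge\frac k{m+1}\,S^{so}$.*

**Proof:** (i) We may assume that $r=S^{so}/m$ is positive. Define $\pi_a^\circ$ by $P_a(\pi_a^\circ)=r$. Among the sets of size $k$, choose $K$ to minimize

$$\Phi(K)+\sum_{a\in K}h_a(\pi_a^\circ),\tag{16}$$

and let $\pi=\pi(K)$.

Suppose that some $a\in K$ has $P_a(\pi_a)<r$ and some $b\in M\setminus K$ has $P_b(\pi_b)>r$. Then $\pi_a<\pi_a^\circ$ and $\pi_b>\pi_b^\circ$. Let $K'$ be obtained from $K$ by replacing $a$ with $b$. Applying (15) to $K'$ at the prices $\pi$ gives

$$\Phi(K')\le\Phi(K)+h_a(\pi_a)-h_b(\pi_b)<\Phi(K)+h_a(\pi_a^\circ)-h_b(\pi_b^\circ).$$

So $K'$ has a smaller value of (16), a contradiction.

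Hence one of two cases holds. Either $P_a(\pi_a)\ge r$ for all $a\in K$, and the first relation in (14) gives $S(K)\ge kr$. Or $P_b(\pi_b)\le r$ for all $b\in M\setminus K$, and the second gives $S(K)\ge S^{so}-(m-k)r=kr$.

(ii) Let $s_j$ be the average of $S(K)$ over the sets of size $j$. By Lemma 2 and (7), tolling a link does not lower its own price. So (14) gives, for $|K|=k-1$,

$$S^{so}\le S(K)+\sum_{b\in M\setminus K}P_b\big(\pi_b(K\cup\{b\})\big).$$

Average this over $K$. Each of the $m-k+1$ terms in the sum is the revenue of one link in a scheme with $k$ toll points. All pairs of such a scheme and one of its toll points occur equally often, so the average term is at most $s_k/k$. Thus

$$S^{so}\le s_{k-1}+\frac{m-k+1}k\,s_k.$$

Multiplying by $k/(m+1)$ proves the claim. ■

The lottery in (ii) uses no information about demand. The next example shows that full information and optimized toll levels cannot improve the guarantee in (i).

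**Example 2** Take $m$ parallel links with $t(v)=v$, and a mass $m$ of travellers of value $V\in[1,2]$. Then $S^{so}=mV^2/4$, and the welfare without tolls is $m(V-1)$.

Put arbitrary nonnegative tolls on $k$ links. If everybody travels, then $S=mV-\sum_av_a^2\le m(V-1)$. Otherwise each untolled link carries at least $V$, and $S=\sum_av_a(V-v_a)\le kV^2/4$.

The best efficiency with $k$ tolls is therefore $\max\{k/m,\eta_0\}$, where $\eta_0=4(V-1)/V^2$ is the efficiency without tolls. As $V$ varies, $\eta_0$ takes every value in $[0,1]$. So $k$ toll points are certain to improve on the untolled network if $k/m$ exceeds its efficiency, and they may achieve nothing otherwise.

### 4.2 Bound with Prescribed Toll Points

Often the toll points are fixed by law or geography. For BPR costs, every set of toll points has a guarantee. Let $R_a^{so}=P_a(\pi_a(M))$ be the revenue of link $a$ under first-best marginal-cost pricing.

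**Theorem 6** *If the congestible links have costs (12) with a common exponent $p$, then for every demand and every $K\subseteq M$,*

$$S^{so}-S(K)\le\sum_{a\in M\setminus K}R_a^{so}.$$

**Proof:** For these costs, $Q_a=cP_a$ with $c=(1+p)^{1/p}>1$. Put $N=\sum_{a\in M\setminus K}P_a(\pi_a(K))$ and $N^{so}=\sum_{a\in M\setminus K}R_a^{so}$. By (14), $S^{so}\le S(K)+N$ and $S(M)=S^{so}$. Using (15) first at $\pi(K)$ and then at $\pi(M)$, we obtain

$$S^{so}+(c-1)N\le S(K)+cN=\Phi(K)\le S^{so}+(c-1)N^{so}.$$

Hence $S^{so}-S(K)\le N\le N^{so}$. ■

In words, the loss from leaving links untolled is at most the first-best revenue given up on them. Example 2 with $V=1$ attains equality. The case $K=\varnothing$ corresponds to the observation of Cole et al. (2006), made for fixed demand, that unrefunded marginal-cost tolls do not benefit users when costs are linear.

### 4.3 Complexity of Improving the Bound

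On a particular network, well-placed tolls may do far better than the share $k/m$. Finding them is intractable in general. Here we allow nonnegative flat tolls on any $k$ links, including constant ones.

**Theorem 7** *Fix a rational $\theta\in(0,1)$. For networks with linear costs and $k=\theta m$, it is NP-hard to distinguish the case in which some $k$ tolls attain $S^{so}$ from the case in which no $k$ tolls attain more than $\theta S^{so}$.*

**Proof:** We reduce from deciding whether a graph $H$, with at least one edge, has a vertex cover of size at most $k$ (Karp, 1972). Adding an isolated edge raises the minimum size of a cover by one, so we may assume that $m=k/\theta$ is an integer.

Join a node $g$ to a node $h$ by $m$ parallel links with $t(v)=v$. For each vertex $i$ of $H$, add links $h\to i^-$, $i^-\to i^+$ and $i^+\to g$ of cost zero. For each edge $\{i,j\}$ with $i<j$, create an OD pair $(i^-,j^+)$ with a mass $m$ of travellers of value one. Its simple routes are $i^-,i^+,g,h,j^-,j^+$, through any one of the parallel links. Thus $S=\sum_{a\in M}v_a(1-v_a)$ and $S^{so}=m/4$.

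Suppose that $H$ has a cover of size at most $k$, and take one that is minimal under inclusion. Charge $1/2$ on $i^-\to i^+$ for each $i$ in the cover. Every OD pair pays at least $1/2$, and by minimality some pair pays exactly $1/2$. Spreading $m/2$ travellers of that pair evenly over the parallel links is an equilibrium, and it attains $S^{so}$.

Suppose that there is no such cover, and toll any $k$ links. The tolled zero-cost links belong to at most $k$ vertices, so some OD pair pays no toll outside the parallel links. If an untolled parallel link had flow below one, all $m$ travellers of that pair would travel. Another parallel link would then have flow above one, and its users would pay more than their trips are worth. So every untolled parallel link contributes at most zero to $S$. Each tolled one contributes at most $1/4$, and hence $S\le k/4=\theta S^{so}$. ■

Thus, unless P = NP, no polynomial-time method guarantees more than $k/m$ of the best welfare attainable with $k$ tolls. The lottery of Theorem 5, which ignores demand, already guarantees $k/(m+1)$ in expectation.

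## 5. CONCLUSIONS

We have determined the worst-case efficiency of road pricing with elastic demand when the tolls on different links err independently. For arbitrary nondecreasing toll functions it equals a one-link quantity. For inexact marginal-cost pricing with convex costs, this quantity is an explicit average over the errors, in which undercharging enters arithmetically and heavy overcharging harmonically. With $k$ chosen toll points among $m$ congestible links, the exact guarantee is $k/m$, and exceeding it is NP-hard.

These results have limits. They assume separable costs and a single value of time, and the error laws have finite support. The guarantees for random errors hold in expectation. They concern the share of total welfare, and Example 2 shows that no share of the gain over the untolled network can be promised for partial pricing in general. The extremal networks are large and use constant-cost links and stepwise demand.

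Three questions remain open: 1) the exact worst case for partly correlated errors; 2) the exact worst case on restricted topologies, such as planar or single-origin networks; and 3) the extension to anonymous tolls with several values of time, where the proof of Lemma 2 no longer applies.
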